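\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\vv}[1]{{\boldsymbol{#1}}}
\newcommand{\ens}{\mathrm{ens}}
\newcommand{\prt}{\mathrm{part}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks[1]

\title{\bf A One-Cell Proof of the Mean Squared Error Expansion for Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of the nonasymptotic mean squared error (MSE) expansion of Mei, Fan and Lv for random forests whose partitions are independent of the training data. Their proof expands joint inverse moments of the sample counts in two overlapping cells. We show that the joint law of these counts is not needed. The leading terms of the expansion are exactly the MSE of a linearized forest, and the linearization error is controlled one cell at a time through the formula for $\E[1/(1+N)]$ with $N$ binomial. The argument also strengthens the theorem. The three remainder terms reduce to one, its constant is explicit, and a forest obeys the same remainder bound as a single tree. The expansions and rates for population CART in the sparse linear model follow as special cases.
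\end{abstract}

\section{Introduction}

Random forests \citep{Breiman} average many trees fitted to one sample, so their accuracy depends on the covariance between two trees. For partitions driven only by \textit{exogenous} randomness, meaning randomness independent of the sample, \citet{MFL} identified the leading term of this covariance. Their main result, Theorem~3 of that paper (henceforth MFL), writes the MSE of an ensemble of any size as two squared bias terms, two variance terms, and a remainder. Their results on population CART and on consistency rest on this expansion.

The difficulty is that a tree prediction is a ratio with a random denominator, and the denominators of two trees are dependent. MFL divide two overlapping cells into three disjoint pieces and expand inverse moments of the resulting multinomial counts. This takes seven lemmas, which involve Taylor expansions in one and two variables and cancellations among the second-order terms.

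In this paper we avoid that computation. We center the responses in a cell at the population cell mean and replace the random count by its expectation. This splits the cell average into a linear statistic $L$ and an error $D$. The proof then consists of three observations: i) the MSE of the average of the $L$'s is \textit{exactly} the sum of the four leading terms; ii) the statistic $L'$ of any other cell is a sum of functions of single observations $Z_i$, so $\E(DL')$ depends on $D$ only through $\E(D|Z_i)$, which has a closed form; and iii) the remaining product $DD'$ is at most $(D^2+D'^2)/2$ in absolute value. Thus only $\E(D|Z_i)$ and $\E(D^2)$ have to be bounded, and each involves \textit{one} binomial count.

The result is Theorem~\ref{thm:main}. Its complete proof consists of Sections~\ref{sec:prep}, \ref{sec:localproof}, \ref{sec:mainproof} and~\ref{sec:lemma}, about two pages in all, and uses no result from MFL or from the other works cited below. The remainder is also smaller than before. When every cell has expected sample count $\lambda\ge1$, the variance of a tree is of order $\lambda^{-1}$, the forest remainder in MFL is $O(\lambda^{-3/2})$, and ours is $O(\lambda^{-2})$.

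\subsection{Related literature}

Two lines of work are relevant. The first computes risks of forests with data-independent partitions by working directly with the cell counts. \citet{Genuer} bounded the covariance of two trees in one dimension, and \citet{Biau} and \citet{Klusowski} bounded the risk of centered forests. \citet{CKU} used inverse moments of counts in their analysis of Mondrian forests. The two squared bias terms of the expansion appear in Proposition~1 of \citet{AG}. The general expansion is due to MFL, and we know of no other proof of it. Our theorem numbers and comparisons refer to their arXiv text of November 2024; we have not examined the proofs in the journal version \citep{MFLj}. \citet{MFLL} use an expansion of this form to compare splitting policies.

The second line approximates a forest by a sum of independent terms, following \citet{Hoeffding} and \citet{Hajek}. It has led to central limit theorems for subsampled forests \citep{MH,WA}. The closest work in method is \citet{NRT}, who approximate the noise part of a centered forest by replacing cell counts with their expectations. Without subsampling, their MSE upper bound (Theorem~3.4) contains a term of the same order as our remainder. Our observation ii) is the principle behind the H\'ajek projection, and $L$ is the classical linearization of a ratio estimator \citep[Chapter~6]{Cochran}. Neither device is new. Our contribution is to show that, applied to a single cell with signal and noise together, they give the full two-sided expansion for arbitrary data-independent partitions.

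\section{Partitioning ensembles under exogenous randomness}

Let $Z_i=(\vv X_i,Y_i)$, $1\le i\le n$, be independent copies of $Z=(\vv X,Y)$, where $\vv X$ takes values in $\mathcal X^d$ and
\[
Y=\mu(\vv X)+\varepsilon,\qquad \E(\varepsilon|\vv X)=0,\qquad \Var(\varepsilon|\vv X)=\sigma^2(\vv X).
\]
We write $\E_{\vv X}$ for integration against the law of $\vv X$ and $I_A$ for the indicator of a set $A$. We put $p_A=\P(\vv X\in A)$ and, when $p_A>0$, $m_A=\E(Y|\vv X\in A)$. The scale of the problem is
\[
\kappa=\|\mu^2+\sigma^2\|_\infty .
\]

\subsection{Partitioning estimator}

For a finite partition $P$ of $\mathcal X^d$, let $|P|$ be its number of cells and $P_{\vv x}$ the cell containing $\vv x$. The sample count and the sample average of a cell $A$ are
\[
N_A=\sum_{i=1}^n I_A(\vv X_i),\qquad \widehat m_A=\frac1{N_A}\sum_{i=1}^nY_iI_A(\vv X_i),
\]
with $\widehat m_A=0$ when $N_A=0$. The partitioning estimator is $\widehat\mu_{\prt}(\vv x;P)=\widehat m_{P_{\vv x}}$, and its population counterpart is $\mu_P(\vv x)=m_{P_{\vv x}}$.

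\subsection{Ensemble estimator and cross-partition covariance}

A partitioning rule, which may depend on $n$, turns a random element $\Theta$ into a finite partition $\vv P(\Theta)$. Let $\Theta,\Theta',\Theta_1,\ldots,\Theta_B$ be independent and identically distributed (i.i.d.) and independent of the sample. We abbreviate $\vv P=\vv P(\Theta)$ and $\vv P'=\vv P(\Theta')$. The ensemble estimator and its local and global MSEs are
\begin{gather*}
\widehat\mu_{\ens}(\vv x)=\frac1B\sum_{b=1}^B\widehat\mu_{\prt}(\vv x;\vv P(\Theta_b)),\\
\MSE(\widehat\mu_{\ens};\vv x)=\E\big[(\widehat\mu_{\ens}(\vv x)-\mu(\vv x))^2\big],\qquad
\MSE(\widehat\mu_{\ens})=\E_{\vv X}\big[\MSE(\widehat\mu_{\ens};\vv X)\big].
\end{gather*}
A single tree is the case $B=1$. The cross-partition covariance functions of MFL are
\begin{equation}\label{eq:cov}
\begin{split}
\Cov_\mu(P,P')&=\sum_{A\in P,\,A'\in P'}\E_{\vv X}\big[(\mu-m_A)(\mu-m_{A'})I_{A\cap A'}\big]\frac{p_{A\cap A'}}{p_Ap_{A'}},\\
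\Cov_{\sigma^2}(P,P')&=\sum_{A\in P,\,A'\in P'}\E_{\vv X}\big[\sigma^2I_{A\cap A'}\big]\frac{p_{A\cap A'}}{p_Ap_{A'}}.
\end{split}
\end{equation}
Their values at $P'=P$ are denoted by $\Var_\mu(P)$ and $\Var_{\sigma^2}(P)$.

\section{MSE expansions for CART random forests}

We first state what the general result gives in the two examples of MFL. Let $\mu(\vv x)=\sum_{j=1}^s\beta_jx_j$ with $\beta_1,\ldots,\beta_s\ne0$, set $\beta_j=0$ for $s<j\le d$, and let $\sigma^2\equiv\sigma_0^2$. Fix a subsampling rate $\gamma\in(0,1]$ and a depth $l$, and put $k=\lceil\gamma d\rceil$. The features are i.i.d., either Bernoulli$(1/2)$, in which case we assume $l<k$, or uniform on $(0,1)$. After its range has been halved $r$ times, a feature has within-cell variance
\[
v(r)=\frac{1-r}{4}\quad(\text{binary},\ r\in\{0,1\}),\qquad v(r)=\frac{4^{-r}}{12}\quad(\text{uniform},\ r\ge0).
\]

At each node, population CART draws $k$ of the $d$ coordinates uniformly at random. Among those that can still be split, it halves one that maximizes $\beta_j^2v(r_j)$, where $r_j$ counts the earlier splits of coordinate $j$ on the branch. Ties are resolved at random. Let $J=(J_1,\ldots,J_d)$ be the split counts at depth $l$ on the branch containing the target point. The law of $J$ does not depend on that point, and $\sum_jJ_j=l$. With $J'$ an independent copy of $J$, define
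\[
h(J,J')=\sum_{j=1}^s\beta_j^2\,v(\max\{J_j,J'_j\}),\qquad W=\binom{d-s}{k}\Big/\binom dk .
\]

\begin{theorem}\label{thm:cart}
For either feature distribution and all $n,B\ge1$,
\begin{align*}
\MSE(\widehat\mu_{\ens})={}&\frac{B-1}B\,\E\Big[h(J,J')+\big(\sigma_0^2+h(J,J')\big)\frac{2^{\sum_j\min\{J_j,J'_j\}}}n\Big]\\
&+\frac1B\,\E\Big[h(J,J)+\big(\sigma_0^2+h(J,J)\big)\frac{2^l}n\Big]+\mathcal R,
\qquad |\mathcal R|\le\frac{24\kappa\,2^l}{n(1+n2^{-l})}.
\end{align*}
Moreover,
\begin{equation}\label{eq:rate}
\MSE(\widehat\mu_{\ens})\le\Big(1-\frac34\gamma W\Big)^{l+1}\sum_{j=1}^s\beta_j^2+25\kappa\frac{2^l}n .
\end{equation}
\end{theorem}

This contains Theorems~1 and~2 of MFL, where $W$ is written $W_{\gamma,d}(s)$. It is derived from the general expansion in Section~\ref{sec:cartproof}.

\section{General results on partitioning ensembles}

We now return to the general model and make two assumptions.

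\begin{assumption}[On $\mu$ and $\sigma^2$]\label{as:1}
The functions $\mu$ and $\sigma^2$ are measurable, and $\kappa<\infty$.
\end{assumption}

\begin{assumption}[On $\vv P$]\label{as:2}
Every cell has positive probability, and the indicator that $\vv x$ and $\vv x'$ share a cell of $\vv P(\theta)$ is jointly measurable in $(\vv x,\vv x',\theta)$.
\end{assumption}

Boundedness of $\mu$ is implicit in MFL, whose bound involves $\|\mu\|_\infty$, and Assumption~\ref{as:2} only ensures that the quantities below are defined. We do not need their bounds on the density of $\vv X$, their lower bound on $\sigma^2$, or their conditions on pairs of partitions.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:2} hold and let $\E|\vv P|<\infty$. Then for all $n,B\ge1$,
\begin{equation}\label{eq:main}
\begin{split}
\MSE(\widehat\mu_{\ens})={}&\frac{B-1}B\,\E_{\vv X}\big[(\mu-\E_\Theta\mu_{\vv P})^2\big]+\frac1B\,\E_{\vv X,\Theta}\big[(\mu-\mu_{\vv P})^2\big]\\
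&+\frac{B-1}{Bn}\,\E_{\Theta,\Theta'}\big[\Cov_\mu(\vv P,\vv P')+\Cov_{\sigma^2}(\vv P,\vv P')\big]\\
&+\frac1{Bn}\,\E_\Theta\big[\Var_\mu(\vv P)+\Var_{\sigma^2}(\vv P)\big]+\mathcal R_{\ens},
\end{split}
\end{equation}
where
\begin{equation}\label{eq:rem}
|\mathcal R_{\ens}|\le24\kappa\,\E_\Theta\Big[\frac1n\sum_{A\in\vv P}\frac1{1+np_A}\Big].
\end{equation}
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:mainproof} by integrating the local expansion of Section~\ref{sec:local}.

\begin{remark}\label{rem:compare}
With $t=\|\mu\|_\infty+\|\sigma^2\|_\infty$, Theorem~3 of MFL bounds the remainder in \eqref{eq:main} by a constant multiple of
\[
t^2\,\E_\Theta\sum_{A\in\vv P}\Big\{p_A(1-p_A)^n+\frac{B-1}{Bn\sqrt{1+(n-1)p_A}}+\frac1{n(1+(n-1)p_A)}\Big\}.
\]
By \eqref{eq:rem}, the last of the three terms suffices. As for the prefactor, $\kappa\le t^2\max\{1,1/t\}$. We therefore recover their bound with constant $24$ when $t\ge1$, and in general with a constant depending only on their assumed lower bound for $\sigma^2$.

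For a constant free of $\sigma^2$, the printed factor $t^2$ has to be corrected, for instance to $(\|\mu\|_\infty+\|\sigma\|_\infty)^2$, which is at least $\kappa$. Indeed, take $n=B=1$, $\mu=0$, $\sigma^2\equiv\tau$, and two fixed cells of probability $1/2$. The MSE is $\tau/2$ and the leading terms sum to $2\tau$, so the remainder is not $O(\tau^2)$ as $\tau\to0$.
\end{remark}

We next turn to consistency, by which we mean that the MSE tends to zero as $n\to\infty$.

\begin{theorem}\label{thm:cons}
Let Assumptions~\ref{as:1}--\ref{as:2} hold and let $\E|\vv P|/n\to0$. A single tree is consistent if and only if $\E_{\vv X,\Theta}[(\mu-\mu_{\vv P})^2]\to0$. When $B\to\infty$, the ensemble is consistent if and only if $\E_{\vv X}[(\mu-\E_\Theta\mu_{\vv P})^2]\to0$. The first condition implies the second.
\end{theorem}

The proof is in Section~\ref{sec:consproof}.

\begin{remark}
Theorem~4 of MFL assumes that almost surely $np_A\to\infty$ for every cell. Suppose this holds uniformly, that is, $np_A\ge a_n$ for a deterministic sequence $a_n\to\infty$. Then $|\vv P|/n\le1/a_n$, so the variance conditions in their theorem hold automatically and it follows from Theorem~\ref{thm:cons}. Some uniformity is needed for their claim that $\E|\vv P|/n\to0$ is necessary. To see this, let $\vv X$ and $\Theta$ be uniform on $(0,1)$, $\mu=0$ and $\sigma^2=1$. Use $n^2$ equal cells if $\Theta<1/n$ and one cell otherwise. Almost surely there is eventually only one cell, and the MSE is at most $2/n$, yet $\E|\vv P|/n\to1$.
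\end{remark}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{center}
{\bf\Large Supplementary Material}
\end{center}

\noindent Section~\ref{sec:local} derives the local expansion from one lemma, Section~\ref{sec:proofs} deduces Theorems~\ref{thm:cart}--\ref{thm:cons}, and Section~\ref{sec:lemma} proves the lemma.

\section{Local MSE expansion for ensemble estimators}\label{sec:local}

\subsection{Main result}

For cells $A$ and $A'$, define
\[
C(A,A')=\frac{\E_{\vv X}\big[\{(\mu-m_A)(\mu-m_{A'})+\sigma^2\}I_{A\cap A'}\big]}{p_Ap_{A'}},\qquad
\rho_A=\frac1{np_A(1+np_A)}.
\]

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{as:1}--\ref{as:2} hold. Fix $\vv x$, put $A=\vv P_{\vv x}$ and $A'=\vv P'_{\vv x}$, and suppose that $\E(1/p_A)<\infty$. Then
\begin{equation}\label{eq:local}
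\begin{split}
\MSE(\widehat\mu_{\ens};\vv x)={}&\frac{B-1}B\Big\{(\mu(\vv x)-\E m_A)^2+\frac{\E\,C(A,A')}n\Big\}\\
&+\frac1B\Big\{\E\big[(\mu(\vv x)-m_A)^2\big]+\frac{\E\,C(A,A)}n\Big\}+\mathcal R(\vv x),
\end{split}
\end{equation}
where $|\mathcal R(\vv x)|\le24\kappa\,\E\rho_A$.
\end{theorem}

\subsection{Technical preparation}\label{sec:prep}

All terms in \eqref{eq:local}, and $\kappa$ itself, scale quadratically with $Y$. The case $\kappa=0$ being trivial, we assume $\kappa=1$ in the rest of this section. Then
\begin{equation}\label{eq:norm}
\E(Y^2|\vv X)\le1,\qquad |\mu|\le1,\qquad |m_A|\le1,\qquad \Var(Y|\vv X\in A)\le1 .
\end{equation}

Fix a nonrandom cell $A$, drop the subscript $A$, and put $\lambda=np$. Define
\[
\xi(Z)=(Y-m)I_A(\vv X),\qquad S=\sum_{i=1}^n\xi(Z_i),\qquad L=m+\frac S\lambda .
\]
Note that $\E\xi=0$ and $\E\xi^2\le p$. Since $\widehat m=m+S/N$ when $N\ge1$, the linearization error is
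\begin{equation}\label{eq:D}
D:=\widehat m-L=\begin{cases}S\,(1/N-1/\lambda),&N\ge1,\\-m,&N=0.\end{cases}
\end{equation}
The following lemma, proved in Section~\ref{sec:lemma}, is all we need to know about $D$.

\begin{lemma}\label{lem}
When $\kappa=1$, we have (1) $|\E(D|Z_i)|\le(2+|Y_i|)\rho$ for each $i$, and (2) $\E(D^2)\le6\rho$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:local}}\label{sec:localproof}

Write $c=\mu(\vv x)$. First let $A$ and $A'$ be nonrandom cells, possibly equal, and mark the quantities belonging to $A'$ with a prime. We compare
\[
Q(A,A')=\E\big[(\widehat m-c)(\widehat m'-c)\big]\quad\text{with}\quad Q_0(A,A')=\E\big[(L-c)(L'-c)\big].
\]

\subsubsection*{Leading terms}
The observations are independent and $\xi,\xi'$ are centered, so
\begin{equation}\label{eq:Q0}
Q_0(A,A')=(m-c)(m'-c)+\frac{\E(\xi\xi')}{npp'}=(m-c)(m'-c)+\frac{C(A,A')}n .
\end{equation}
The second equality follows by conditioning on $\vv X$. Also, by the Cauchy--Schwarz inequality,
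\begin{equation}\label{eq:int}
|C(A,A')|\le\frac1{\sqrt{pp'}}\le\frac12\Big(\frac1p+\frac1{p'}\Big).
\end{equation}

\subsubsection*{Remainder}
Substituting $\widehat m=L+D$ and $\widehat m'=L'+D'$ gives
\[
Q-Q_0=\E[D(L'-c)]+\E[D'(L-c)]+\E(DD').
\]
Now $L'-c=n^{-1}\sum_i\{m'-c+\xi'(Z_i)/p'\}$, and the $i$th summand depends on $Z_i$ alone. In the expectation of its product with $D$, we may therefore replace $D$ by $\E(D|Z_i)$. Lemma~\ref{lem}(1) gives
\begin{align*}
|\E[D(L'-c)]|&\le\rho\Big\{|m'-c|\,\E(2+|Y|)+\E\big[(2+|Y|)\,|Y-m'|\;\big|\;\vv X\in A'\big]\Big\}\\
&\le\rho\,(2\cdot3+3\cdot1)=9\rho,
\end{align*}
where the second line uses \eqref{eq:norm} and the Cauchy--Schwarz inequality. By symmetry, $|\E[D'(L-c)]|\le9\rho'$. Lemma~\ref{lem}(2) gives $|\E(DD')|\le\E(D^2+D'^2)/2\le3(\rho+\rho')$. Hence
\begin{equation}\label{eq:pair}
|Q(A,A')-Q_0(A,A')|\le12(\rho+\rho').
\end{equation}

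\subsubsection*{Averaging over the partitions}
Now take $A=\vv P_{\vv x}$ and $A'=\vv P'_{\vv x}$. The $B$ partitions are i.i.d.\ and independent of the sample, so expanding the square yields
\begin{equation}\label{eq:square}
\MSE(\widehat\mu_{\ens};\vv x)=\frac{B-1}B\,\E\,Q(A,A')+\frac1B\,\E\,Q(A,A).
\end{equation}
Both $Q_0$ and $Q$ are integrable by \eqref{eq:int}, \eqref{eq:pair} and $\E(1/p_A)<\infty$. By \eqref{eq:pair}, replacing $Q$ with $Q_0$ changes \eqref{eq:square} by at most $24\,\E\rho_A$. By \eqref{eq:Q0} and the independence of $A$ and $A'$, it produces exactly the leading terms of \eqref{eq:local}. This proves Theorem~\ref{thm:local}. \qed

\begin{remark}
The local bound of MFL (their Theorem~A.1) has a different form, which can be smaller than ours when $\lambda<1$. It is not needed for Theorem~\ref{thm:main}, but it also follows. Suppose $\lambda\le\lambda'$. If $\lambda\ge1$, then \eqref{eq:pair} is at most $48(1+\lambda)^{-2}$. If $\lambda<1$, use instead the bounds $|Q|\le4$ and $|Q_0|\le4+4p_{A\cap A'}/(npp')$, which follow from $\E\widehat m^2\le1$ and \eqref{eq:norm}. In both cases,
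\[
|Q-Q_0|\le48\Big\{\frac1{(1+\lambda)^{3/2}}+\frac{p_{A\cap A'}}{npp'(1+\lambda)}\Big\}.
\]
Apply this and its mirror image to the first term of \eqref{eq:square}, and \eqref{eq:pair} to the second. The result is their bound, with prefactor $\kappa$ as in Remark~\ref{rem:compare}.
\end{remark}

\section{Proofs of Theorems \ref{thm:cart}--\ref{thm:cons}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:cart}}\label{sec:cartproof}

\subsubsection*{Derivation of the expansion}
Every cell has probability $2^{-l}$, so Theorem~\ref{thm:local} gives the stated remainder. Since the law of $(J,J')$ does not depend on $\vv x$, we may integrate the leading terms \eqref{eq:Q0} over $\vv x$ with $(J,J')$ held fixed. Then $A$ is the cell containing $\vv x$ in the grid that halves coordinate $j$ exactly $J_j$ times. Let $\mu_J$ be the conditional mean of $\mu$ on this grid.

We have $\mu-\mu_J=\sum_j\beta_je_{J_j}(X_j)$, where $e_r(X_j)$ is $X_j$ minus its conditional mean after $r$ halvings. For $r\le r'$, the difference $e_r-e_{r'}$ is constant on the pieces of the finer division, so $\E(e_re_{r'})=\E(e_{r'}^2)=v(r')$. The coordinates are independent and each $e_r$ is centered, whence
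\[
\E_{\vv X}\big[(\mu-\mu_J)(\mu-\mu_{J'})\big]=h(J,J').
\]
This gives the squared bias terms. Next, $p_{A\cap A'}=2^{-\sum_j\max\{J_j,J'_j\}}$, so
\[
C(A,A')=2^{\sum_j\min\{J_j,J'_j\}}\,\E_{\vv X}\big[(\mu-\mu_J)(\mu-\mu_{J'})+\sigma_0^2\;\big|\;A\cap A'\big].
\]
By the tower property, the conditional expectation integrates to $h(J,J')+\sigma_0^2$. This gives the variance terms.

\subsubsection*{Derivation of the convergence rate}
Fix $j\le s$. At each step, whatever the past, $j$ is the only informative coordinate drawn with probability $\binom{d-s}{k-1}/\binom dk$. This is at least $\gamma W$: the claim is trivial if $W=0$, and otherwise the probability equals $Wk/(d-s-k+1)\ge Wk/d$. On this event, coordinate $j$ is split unless its within-cell variance is already zero, so that variance falls to at most a quarter of its value. It never increases, and $v(0)\le1/4$. Therefore
\[
\E\,v(J_j)\le\tfrac14\big(1-\tfrac34\gamma W\big)^l\le\big(1-\tfrac34\gamma W\big)^{l+1}.
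\]
Since $h(J,J')\le h(J,J)$ and $\sigma_0^2+h(J,J)\le\kappa$, the expansion yields \eqref{eq:rate}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

For any partition $P$ we have $\E_{\vv X}(1/p_{P_{\vv X}})=|P|$. As $\E|\vv P|<\infty$, Theorem~\ref{thm:local} applies at almost every $\vv x$, and \eqref{eq:int} justifies integrating \eqref{eq:local} over $\vv x$ with the partitions held fixed. The squared bias terms become those of \eqref{eq:main}. The target point falls in $A\cap A'$ with probability $p_{A\cap A'}$, so by \eqref{eq:cov},
\[
\E_{\vv X}\,C(P_{\vv X},P'_{\vv X})=\sum_{A\in P,\,A'\in P'}p_{A\cap A'}\,C(A,A')=\Cov_\mu(P,P')+\Cov_{\sigma^2}(P,P').
\]
This includes the case $P'=P$ and gives both variance terms. Finally,
\[
\E_{\vv X}\,\rho_{P_{\vv X}}=\sum_{A\in P}p_A\rho_A=\frac1n\sum_{A\in P}\frac1{1+np_A},
\]
which gives \eqref{eq:rem}. \qed

\subsection{Proof of Theorem \ref{thm:cons}}\label{sec:consproof}

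By \eqref{eq:int} (rescaled by $\kappa$) and \eqref{eq:rem}, the variance terms and the remainder in \eqref{eq:main} total at most $25\kappa\,\E|\vv P|/n$ in absolute value, which tends to zero. For $B=1$, only the second squared bias term remains. For $B\to\infty$, that term is at most $4\kappa/B$ and only the first remains. The last assertion is Jensen's inequality. \qed

\section{Proof of the key lemma}\label{sec:lemma}

We use one standard identity \citep[see][proof of Lemma~4.1]{GKKW}. If $M$ is binomial with parameters $r-1$ and $p$, then
\begin{equation}\label{eq:bin}
\E\frac1{1+M}=\int_0^1\E(u^M)\,du=\int_0^1(1-p+pu)^{r-1}\,du=\frac{1-(1-p)^r}{rp}.
\end{equation}

\subsubsection*{Proof of conclusion (1)}
Given which observations fall in $A$, the $N$ corresponding summands of $S$ are independent and centered, with variance at most one by \eqref{eq:norm}. The other summands vanish. Hence in \eqref{eq:D}, the terms $\xi(Z_j)$ with $j\ne i$ contribute nothing to $\E(D|Z_i)$.

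If $\vv X_i\in A$, then $N=1+M$, where $M$ counts the other observations in $A$, and \eqref{eq:bin} applies with $r=n$. If $\vv X_i\notin A$, only the event $N=0$ contributes. Thus
\[
\E(D|Z_i)=\begin{cases}-(Y_i-m)(1-p)^n/\lambda,&\vv X_i\in A,\\-m(1-p)^{n-1},&\vv X_i\notin A.\end{cases}
\]
Since $|m|\le1$, it remains to check that $(1-p)^n/\lambda\le\rho$ and $(1-p)^{n-1}\le2\rho$. These follow from
\begin{align*}
(1+\lambda)(1-p)^n&\le(1+p)^n(1-p)^n\le1,\\
\lambda(1+\lambda)(1-p)^{n-1}&=(1+p)\,\P(N=1)+2(1-p)\,\P(N=2)\le2 .
\end{align*}

\subsubsection*{Proof of conclusion (2)}
The same conditioning gives $\E(S^2|N)\le N$. For $N\ge1$ we have $1/N\le2/(N+1)$, so \eqref{eq:D} yields
\[
\E(D^2|N)\le\frac2{\lambda^2}\,\frac{(N-\lambda)^2}{N+1}.
\]
This also holds for $N=0$, because $m^2\le1$. Let $T=\E[(N-\lambda)^2/(N+1)]$. On the one hand, $T\le\Var(N)\le\lambda$. On the other hand, writing $N-\lambda=(N+1)-(1+\lambda)$ and using \eqref{eq:bin} with $r=n+1$,
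\[
T=(1+\lambda)^2\,\E\frac1{N+1}-(1+\lambda)\le\frac{(1+\lambda)^2}\lambda-(1+\lambda)=\frac{1+\lambda}\lambda .
\]
The first bound for $\lambda\le2$ and the second for $\lambda>2$ give $T\le3\lambda/(1+\lambda)$. Therefore $\E(D^2)\le2T/\lambda^2\le6\rho$, and Lemma~\ref{lem} is proved. \qed

\end{document}
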